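# Coordinate Descent with Adaptive Sampling: the Convergence Rate as One Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Perekrestenko's theorem on the suboptimality and duality gap of Stochastic Coordinate Descent with adaptive sampling and general convex regularizers. Earlier proofs of this bound combine a burn-in phase with an induction along a prescribed sequence of step sizes. We replace both by one observation: the number of iterations is at most the integral of the reciprocal of a Huber function. The original constants appear when this integral is evaluated. Two examples, independent of the proof, show that the printed duality gap claim needs two qualifications, both already implicit in its original proof.

**Keywords.** *stochastic coordinate descent, adaptive sampling, duality gap, Huber function, variable drift*

## Chapter 1. Introduction

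Stochastic Coordinate Descent (SCD) minimizes a function along one randomly drawn coordinate at a time. With adaptive sampling, the distribution of this coordinate may depend on the whole history of the run. Perekrestenko (2016) [11] analyzed such schemes for objectives

$$D(\alpha)=f(A\alpha)+\sum_{i=1}^n g_i(\alpha_i),$$

where $f$ is smooth and the convex functions $g_i$ need not be strongly convex. His main result ([11], Theorem 4.8) bounds the number of iterations for any sampling scheme that is coherent with the dual residuals. It is also the main theorem of Perekrestenko et al. (2017) [12].

Our proof rests on the following idea. At expected suboptimality $x$, one iteration gains at least $\varphi(x)$, where $\varphi$ is an explicit increasing function. The number of iterations is therefore at most $\int dx/\varphi(x)$. The function $\varphi$ is linear for large $x$, which gives the logarithmic term of the theorem. It is quadratic for small $x$, which gives the remaining terms.

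**Contributions.**

- We prove both variants of ([11], Theorem 4.8), with the original constants and output, without a burn-in phase, a step size schedule or an induction hypothesis.
- The same argument gives the suboptimality bound for every $\varepsilon>0$ and requires no rounding of the thresholds. The original argument covers only sufficiently small $\varepsilon$.
- We show that the gap claim can fail if the averaging window would start at a negative time, or if the dual point is recomputed instead of averaged. The original proof covers neither case.

Chapter 2 discusses earlier proofs and Chapter 3 fixes the notation. Chapter 4 contains the entire proof. Chapter 5 applies it to gap-wise sampling, Chapter 6 gives the two examples, and Chapter 7 concludes.

## Chapter 2. Related work

The prototype of the theorem is due to Shalev-Shwartz and Zhang (2013) ([15], Theorem 1), for uniform sampling. Zhao and Zhang (2014) [16] extended it to fixed non-uniform sampling, and Dünner et al. (2016) [4] to the primal-dual setting used here. Dual residuals and coherence come from Csiba et al. (2015) [3]. The proof in [11] follows that of [15] and has four stages: a one-step inequality, a geometric burn-in, an induction, and an average over the last iterates. We keep the first and last stages, with full proofs, and claim no novelty for them.

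The same one-step inequality governs Frank-Wolfe methods, including the block-coordinate method of Lacoste-Julien et al. (2013) [6]. Bach (2015) [1] and Peña (2019) [10] obtain short primal-dual proofs by weighted averaging. These start with a step of size one, whereas here the step parameter is capped by the smallest sampling probability. They also certify a different output and do not address the logarithmic term.

Optimizing the one-step inequality over the step size is the classical short-step rule; see Braun et al. (2022) [2]. Salehi et al. (2018) [14] use it coordinate by coordinate. The two resulting regimes are usually analyzed one after the other.

Bounding a running time by the integral of the reciprocal progress is the idea of the variable drift theorem of Mitavskiy et al. (2009) [8] and Johannsen (2010) [5]; see Lengler (2017) [7]. We need only its deterministic case, which we prove in one sentence. Our contribution is to apply it to the exact short-step gain and to observe that this yields the bounds of [11], constants included.

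## Chapter 3. Preliminaries

### 3.1 Primal-dual setting

Let $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$. Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and $1/\beta$-smooth, so that

$$f(z+v)\le f(z)+\nabla f(z)^\top v+\frac{\|v\|^2}{2\beta}.$$

Each $g_i$ is proper, closed and convex, and its conjugate $g_i^*$ is $L_i$-Lipschitz. Thus $g_i^*$ has a subgradient everywhere and $g_i$ has bounded domain ([13], Corollary 13.3.3). In particular, $D$ attains its minimum $D^\star$. Define

$$P(w):=f^*(w)+\sum_i g_i^*(-a_i^\top w),\qquad w(\alpha):=\nabla f(A\alpha),$$

and the duality gaps

$$G(\alpha,w):=D(\alpha)+P(w),\qquad G(\alpha):=G(\alpha,w(\alpha)).$$

We use the Fenchel-Young inequality ([13], Theorem 23.5): a proper closed convex $g$ satisfies $g(u)+g^*(v)\ge u^\top v$, with equality if and only if $v\in\partial g(u)$, or equivalently $u\in\partial g^*(v)$. Applied to $f$ and all $g_i$, it gives $G(\alpha,w)\ge0$ for all $\alpha,w$. Hence $P\ge -D^\star$ and

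$$G(\alpha)\ge D(\alpha)-D^\star.\tag{3.1}$$

### 3.2 Dual residuals

**Definition 3.1** *Given $\alpha\in\operatorname{dom}D$ and $w=w(\alpha)$, choose $u_i\in\partial g_i^*(-a_i^\top w)$. The $i$-th dual residual is $\kappa_i:=u_i-\alpha_i$.*

The equality case of Fenchel-Young, first for $f$ and then for $g_i$, gives $G(\alpha)=\sum_iG_i$, where

$$G_i:=g_i(\alpha_i)+g_i^*(-a_i^\top w)+\alpha_ia_i^\top w=g_i(\alpha_i)-g_i(u_i)-\kappa_ia_i^\top w.\tag{3.2}$$

The first expression shows that $G_i\ge0$. The second shows that $G_i=0$ whenever $\kappa_i=0$.

### 3.3 Stochastic Coordinate Descent algorithm

SCD starts from a fixed $\alpha^{(0)}\in\operatorname{dom}D$. In iteration $t=0,1,\dots$ it draws a coordinate $i$ with probability $p_i^{(t)}$, which may depend on the past. It then takes $\alpha^{(t+1)}$ to be a minimizer of $D$ on the line $\alpha^{(t)}+\mathbb Re_i$. We write

$$w^{(t)}:=w(\alpha^{(t)}),\qquad h_t:=\mathbb E[D(\alpha^{(t)})-D^\star],\qquad \gamma_t:=\mathbb E[G(\alpha^{(t)})].$$

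The initial suboptimality $h_0$ is denoted by $\varepsilon_D^{(0)}$ in [11].

**Definition 3.2** *Let $I_t:=\{i:\kappa_i^{(t)}\ne0\}$. The sampling is coherent with constants $p\in(0,1]$ and $F^\circ>0$ if, in every iteration performed, $p_i^{(t)}\ge p$ for all $i\in I_t$ and*

$$\mathbb E[F^{(t)}]\le F^\circ,\qquad\text{where}\quad F^{(t)}:=\frac1{n^2\beta}\sum_{i\in I_t}\frac{|\kappa_i^{(t)}|^2\|a_i\|^2}{p_i^{(t)}}.$$

These are the constants $p_{\min}$ and $F^\circ$ of [11].

## Chapter 4. Theoretical analysis

In this chapter the sampling is coherent with constants $p$ and $F^\circ$.

### 4.1 Core lemma

**Lemma 4.1** *For every $C\ge n^2F^\circ$ and every $\theta\in[0,p]$,*

$$h_t-h_{t+1}\ge\theta\gamma_t-\frac{\theta^2C}2.\tag{4.1}$$

**Proof** Condition on the past and drop the index $t$. For $s\in[0,1]$, smoothness of $f$, convexity of $g_i$ and (3.2) give

$$\begin{aligned}D(\alpha)-D(\alpha+s\kappa_ie_i)&\ge s\big(g_i(\alpha_i)-g_i(u_i)\big)-s\kappa_ia_i^\top w-\frac{s^2\kappa_i^2\|a_i\|^2}{2\beta}\\&=sG_i-\frac{s^2\kappa_i^2\|a_i\|^2}{2\beta}.\end{aligned}\tag{4.2}$$

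Exact minimization along coordinate $i$ gains at least as much. Take $s=\theta/p_i$ for $i\in I$ and $s=0$ otherwise. Averaging over $i$ shows that the conditional expected gain is at least $\theta G(\alpha)-\theta^2n^2F/2$. Now take expectations. □

### 4.2 General convex objectives

**Theorem 4.2 ([11], Theorem 4.8)** *Let either*

$$C=n^2F^\circ,\qquad t_0=\max\Big\{0,\ \frac1p\log\frac{2h_0}{pC}\Big\},\tag{4.3}$$

*or*

$$C=n^2F^\circ+\frac{h_0}p,\qquad t_0=0.\tag{4.4}$$

*Given $\varepsilon>0$, put $T_0:=t_0+\dfrac{4C}\varepsilon-\dfrac2p$.*

*(a) Every iterate with $t\ge T_0$ satisfies $\mathbb E[D(\alpha^{(t)})-D^\star]\le\varepsilon/2$.*

*(b) Suppose that the total number of iterations satisfies*

$$T\ge t_0+\frac{5C}\varepsilon-\frac1p,\tag{4.5}$$

*and, if $T_0<0$, also $T\ge1/p$. Let $W$ be the set of integers $t\ge0$ with $T_0\le t<T$. Let $\bar\alpha,\bar w$ be the averages of $\alpha^{(t)},w^{(t)}$ over $W$, and let $\tau$ be uniform on $W$ and independent of the run. Then*

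$$\mathbb E[G(\bar\alpha,\bar w)]\le\mathbb E[G(\alpha^{(\tau)})]\le\varepsilon.$$

**Proof** (a) For $x>0$, define the Huber function

$$\varphi(x):=\max_{0\le\theta\le p}\Big(\theta x-\frac{\theta^2C}2\Big)=\begin{cases}x^2/(2C),&x\le pC,\\ p\,(x-pC/2),&x\ge pC.\end{cases}$$

It is positive, increasing, and at most the unconstrained maximum $x^2/(2C)$.

The sequence $(h_j)$ is nonincreasing, and we may assume $h_t>0$. By (4.1) and (3.1), $h_j-h_{j+1}\ge\varphi(h_j)$ for all $j<t$. Since $\varphi\le\varphi(h_j)$ on $[h_{j+1},h_j]$, each of these $t$ intervals contributes at least $1$ to the integral of $1/\varphi$. Hence

$$t\ \le\ \int_{h_t}^{pC}\frac{dx}{\varphi(x)}+\int_{pC}^{h_0}\frac{dx}{\varphi(x)}\ \le\ \Big(\frac{2C}{h_t}-\frac2p\Big)+t_0.\tag{4.6}$$

Here the first integral equals $\int_{h_t}^{pC}2Cx^{-2}\,dx$ if $h_t\le pC$. If the limits are reversed it is at most this value, because $1/\varphi(x)\ge2Cx^{-2}$. The second integral is nonpositive if $h_0\le pC$, which always holds under (4.4). Otherwise it equals $\frac1p\log\big(\frac{2h_0}{pC}-1\big)\le t_0$.

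For $t\ge T_0$, inequality (4.6) gives $4C/\varepsilon\le2C/h_t$, that is, $h_t\le\varepsilon/2$.

(b) The first inequality follows from convexity of $D$ and $P$. For the second, put $N:=|W|$, $c:=C/\varepsilon$ and $k:=\max\{N,1/p\}$. We have $N\ge1$ and $k+c\le2N$:

- If $T_0\ge0$, then (4.5) gives $N>c+1/p-1\ge c$. So $N+c<2N$ and $1/p+c<N+1\le2N$.
- If $T_0<0$, then $c<1/p\le T=N$.

Sum (4.1) over $W$ with $\theta=1/k$. By (a), the left side telescopes to at most $\varepsilon/2$. Therefore

$$\mathbb E[G(\alpha^{(\tau)})]=\frac1N\sum_{t\in W}\gamma_t\le\frac\varepsilon2\Big(\frac kN+\frac ck\Big)\le\frac\varepsilon2\cdot\frac{k+c}N\le\varepsilon.\qquad\square$$

**Remark 4.3** Choice (4.3) gives the bounds (4.22) and (4.24) of [11]. Choice (4.4) is $C=n^2F'^\circ$ in the notation of [11], and gives the bounds (4.23) and (4.25) there. With this choice, (4.6) rearranges to

$$h_t\le\frac{2n^2F^\circ+2h_0/p}{t+2/p},$$

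which is the rate stated in the main theorem of [12].

**Remark 4.4** The quantity written $G(\bar\alpha)$ in the proof in [11] is $D(\bar\alpha)+P(\bar w)$, which is our $G(\bar\alpha,\bar w)$. If $f$ is quadratic, as for Lasso and SVM, then $\bar w=w(\bar\alpha)$. That proof also requires $T_0\ge t_0\ge0$, so the extra condition in (b) never applies in the range it covers. Chapter 6 shows that neither qualification can be dropped.

### 4.3 Comparison with the earlier proof

The table lists the steps that follow the one-step inequality.

| Step | Proof in [11], following [15] | This proof |
|---|---|---|
| Logarithmic term | Unroll the recursion with $\theta=p$ and bound a geometric series | Linear part of (4.6) |
| Term $4C/\varepsilon-2/p$ | Propose a bound and a schedule $\theta_t$, then verify them by induction | Quadratic part of (4.6) |
| Variant (4.4) | Restart the induction from another base case | Second integral is nonpositive |
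| Duality gap | Average over the last iterates | The same |

The induction has to start at an integer time after the burn-in. For this reason the argument in [11] treats $t_0$ as an integer and needs $T_0\ge t_0$, that is, $\varepsilon\le2pC$. The integral does not need to know when the iterates pass from one regime to the other, so neither restriction arises.

## Chapter 5. Application to gap-wise sampling

The derivation of (4.6) uses only (4.1) and (3.1). It therefore also gives the other convergence theorem of [11], on the gap-wise sampling introduced by Osokin et al. (2016) [9]. For $x\in\mathbb R_+^n$, let $\chi(x):=\sqrt n\,\|x\|_2/\|x\|_1\ge1$, with $\chi(0):=1$. At a given iterate, let $\vec G:=(G_i)_i$ and $\vec F:=(\kappa_i^2\|a_i\|^2)_i$.

**Corollary 5.1 ([11], Theorem 4.13)** *Suppose that $p_i^{(t)}=G_i/G(\alpha^{(t)})$ whenever $G(\alpha^{(t)})>0$, and that in every iteration*

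$$\mathbb E\left[\frac{2n\,\chi(\vec F)\,\|\vec F\|_1}{\beta\,\chi(\vec G)^3}\right]\le K.$$

*Then $h_t\le(K+2nh_0)/(t+2n)$.*

**Proof** For $\theta\in[0,1/n]$, use (4.2) with $s=n\theta/\chi(\vec G)^2\le1$ for all $i$. If $G(\alpha)>0$, the Cauchy-Schwarz inequality shows that the conditional expected gain is at least

$$\frac{s\|\vec G\|_2^2}{\|\vec G\|_1}-\frac{s^2\|\vec G\|_2\|\vec F\|_2}{2\beta\|\vec G\|_1}=\theta G(\alpha)-\frac{\theta^2}2\cdot\frac{n\,\chi(\vec F)\,\|\vec F\|_1}{\beta\,\chi(\vec G)^3}.$$

If $G(\alpha)=0$, the right side is nonpositive and is still a lower bound. Thus (4.1) holds with $p=1/n$ and $C=K/2+nh_0$. Since $h_0\le pC$, inequality (4.6) holds with $t_0=0$ whenever $h_t>0$, and it rearranges to the claim. □

## Chapter 6. Limits of the statement

This chapter justifies the wording of Theorem 4.2(b). Both examples use (4.3), and neither is needed for the proof.

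### 6.1 A negative starting time

If $T_0<0$, condition (4.5) alone is not sufficient.

Take $n=100$, $d=1$, $a_i=1$ and $f(z)=\frac12(z-10)^2$. Let each $g_i$ be the indicator of $[0,1]$, start from $\alpha^{(0)}=0$, and sample uniformly. Since $\beta=1$ and $|\kappa_i|\le1$, we may take $p=1/100$ and $F^\circ=1$. Then $C=10^4$, $h_0=50$ and $t_0=0$.

For $\varepsilon=500$ we have $T_0=-120$, and (4.5) allows $T=1$. However, $w^{(0)}=-10$ and $w^{(1)}=-9$, and every $w\in[-10,-9]$ has $P(w)=w^2/2-90w>810$. Since $D\ge0$, every iterate and every average of iterates has gap larger than $\varepsilon$.

### 6.2 Recomputing the dual point

If $f$ is not quadratic, $\bar w$ cannot in general be replaced by $w(\bar\alpha)$.

Take $n=d=2$ and $A=I$, and let each $g_i$ be the indicator of $[-4,4]$. Let $\delta=1/(2m)$ for a large integer $m$. With $x=\alpha_1$, $y=\alpha_2-\alpha_1$ and $x_+=\max\{x,0\}$, define

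$$f(\alpha)=\tfrac12y^2+\tfrac12(\delta x-y)_+^2-\delta^2x.$$

This function is convex and $7$-smooth. Start from $(-1,-1)$, which a translation moves to the origin, and update coordinates $1,2,1,2,\dots$ in turn.

**The trajectory.** The derivative $\partial_2f=\min\{y,\,2y-\delta x\}$ vanishes exactly on the curve $y=\delta x_+/2$, which contains the starting point. On this curve, $\partial_1f=-r$ with $r:=\delta^2(1-x_+/2)$. The curvature of $f$ along coordinate $1$ lies in $[1,5]$. So each update of coordinate $1$ increases $x$ by an amount in $[r/5,r]$, and the next update returns to the curve. Consequently the iterates stay in $[-1,2)\times[-1,3)$, and

$$|y_t-\delta(x_t)_+/2|\le2\delta^2,\qquad x_t\le-\tfrac12\ \text{ for }t\le2m^2,\qquad x_t\ge1\ \text{ for }t\ge160m^2.$$

**The constants.** At each iterate, the coordinate that is not about to be updated has zero partial derivative. We may therefore choose $u_i=\alpha_i$ for it. The sampling is then coherent with $p=1$ and $C=7\cdot8^2=448$. Also $h_0\le5\delta^2$, so $t_0=0$. Take $\varepsilon=16C\delta^2$ and $T=320m^2$. Then $T_0=m^2-2\ge0$ and (4.5) holds.

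**The gap.** Over $W$, the average of $x_+$ is at least $1/2$, and the average of $x_+-x$ is at least $1/640$. Hence

$$v:=\partial_2f(\bar\alpha)=\min\{\bar y,\ 2\bar y-\delta\bar x\}\ge\delta/640-4\delta^2.$$

By (3.2), $G(\bar\alpha,w(\bar\alpha))\ge4|v|+\bar\alpha_2v\ge|v|$. This exceeds $\varepsilon=16C\delta^2$ for all large $m$.

## Chapter 7. Conclusion

The iteration bound for SCD with coherent adaptive sampling follows from integrating the reciprocal of its guaranteed one-step gain. The single estimate (4.6) replaces the burn-in phase and the induction of the earlier proofs. It gives both variants of the main theorem of [11] with unchanged constants, as well as the rate for gap-wise sampling.

## Bibliography

[1] Francis Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25:115–129, 2015.

[2] Gábor Braun, Alejandro Carderera, Cyrille W. Combettes, Hamed Hassani, Amin Karbasi, Aryan Mokhtari, and Sebastian Pokutta. Conditional Gradient Methods. *arXiv:2211.14103*, 2022.

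[3] Dominik Csiba, Zheng Qu, and Peter Richtárik. Stochastic Dual Coordinate Ascent with Adaptive Probabilities. In *ICML*, 2015.

[4] Celestine Dünner, Simone Forte, Martin Takáč, and Martin Jaggi. Primal-Dual Rates and Certificates. In *ICML*, 2016.

[5] Daniel Johannsen. *Random Combinatorial Structures and Randomized Search Heuristics*. PhD thesis, Universität des Saarlandes, 2010.

[6] Simon Lacoste-Julien, Martin Jaggi, Mark Schmidt, and Patrick Pletscher. Block-Coordinate Frank-Wolfe Optimization for Structural SVMs. In *ICML*, 2013.

[7] Johannes Lengler. Drift Analysis. *arXiv:1712.00964*, 2017.

[8] Boris Mitavskiy, Jonathan Rowe, and Chris Cannings. Theoretical analysis of local search strategies to optimize network communication subject to preserving the total number of links. *International Journal of Intelligent Computing and Cybernetics*, 2:243–284, 2009.

[9] Anton Osokin, Jean-Baptiste Alayrac, Isabella Lukasewitz, Puneet Dokania, and Simon Lacoste-Julien. Minding the Gaps for Block Frank-Wolfe Optimization of Structured SVMs. In *ICML*, 2016.

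[10] Javier Peña. Generalized conditional subgradient and generalized mirror descent: duality, convergence, and symmetry. *arXiv:1903.00459*, 2019.

[11] Dmytro Perekrestenko. *Faster Optimization through Adaptive Importance Sampling*. Master thesis, ETH Zürich and EPFL, 2016. doi:10.3929/ethz-a-010702800.

[12] Dmytro Perekrestenko, Volkan Cevher, and Martin Jaggi. Faster Coordinate Descent via Adaptive Importance Sampling. In *AISTATS*, 2017. arXiv:1703.02518.

[13] R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] Farnood Salehi, Patrick Thiran, and L. Elisa Celis. Coordinate Descent with Bandit Sampling. In *NeurIPS*, 2018. arXiv:1712.03010.

[15] Shai Shalev-Shwartz and Tong Zhang. Stochastic Dual Coordinate Ascent Methods for Regularized Loss Minimization. *JMLR*, 14:567–599, 2013.

[16] Peilin Zhao and Tong Zhang. Stochastic Optimization with Importance Sampling. *arXiv*, January 2014.
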